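# Exact Nonlinear Lifted Models of DC-DC Converters Near a Periodic Orbit

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-invariant continuous-time models that reproduce the nonlinear sampled-data dynamics of a converter without error are analyzed. The $N$-dimensional sampled-data map is assumed analytic near a periodic orbit, and the inputs are held constant in each cycle. An exact analytic model with the orbit as an equilibrium is proved to exist near the orbit if and only if no sampled-data pole is zero. Its order is at most $2N$, plus one for each pole at 1. Sharp orders are derived for simple poles under a generic nonresonance condition. For a stable orbit and at a period-doubling bifurcation, exactly one extra state per negative real pole is required. At a saddle-node bifurcation, or a Neimark bifurcation with irrational rotation number, two further states suffice and are needed in the worst case. For a fixed input and no pole at 1, a Lipschitz model valid on a whole compact invariant region exists if and only if the map is bi-Lipschitz there.

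## 1 Introduction

A switching converter is described exactly by a sampled-data map, but it is usually designed with a time-invariant differential equation. The two descriptions can disagree. An average model of the same order as the circuit misses the period-doubling bifurcation (PDB), and for peak current-mode control this is repaired by adding a state [1]. Fang [2] applied a general form of this repair to average current-mode control (ACMC). Each negative real sampled-data pole is "lifted" to two continuous-time poles [3], and the resulting model has the correct stability boundary.

The lifted model of [2] is linear. It locates the onset of an oscillation, but it cannot describe the oscillation itself. Nonlinear time-invariant models are obtained by averaging [4], or by keeping a few harmonics as extra states [5, 6]. These models are approximate, because the equation for each harmonic involves further harmonics. Even for analytic systems, repeated averaging generally leaves an exponentially small remainder [7]. It is therefore natural to ask whether *any* finite number of extra states gives an exact nonlinear model, and how many are needed.

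Without extra states, this is the classical problem of embedding a map in a flow, and it often has no solution. The map $x\mapsto x+x^2$ has no analytic embedding [8, 9], and resonances can obstruct even formal embeddings [10]. With extra states, the mapping torus can be placed in $\mathbf R^{2N+2}$ [11]. However, the operating point then becomes a closed orbit instead of an equilibrium, and the model is no easier to use than the converter. The construction in $\mathbf R^{2N}$ of [12] does not provide a differentiable vector field.

The closest analytic results realize a map as the holonomy of a complex saddle, in one dimension [13] and in any dimension [14]. There, too, the fixed point corresponds to a loop and not to the singular point. Scalar PDB families are related to planar Hopf families, up to a change of time, in [15]. To my knowledge, exact analytic lifting to a flow with an equilibrium has not been proved for general maps.

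Four results are obtained here. First, an analytic sampled-data map with no zero pole always has an exact analytic lifted model near the orbit, of order at most $3N$, and at most $2N$ if 1 is not a pole (Theorem 1). No stability, nonresonance, or fast-switching assumption is made. Second, for generic simple poles, the required order is determined for a stable orbit and for the three basic instabilities (Theorem 2). The order used in [2] is exactly right at PDB. It can be two states too small at a saddle-node bifurcation (SNB) or a Neimark bifurcation. Third, in that setting the model at PDB has no spurious small oscillations (Proposition 2). Fourth, for a fixed input and no pole at 1, the model extends to large signals precisely when the map is bi-Lipschitz (Theorem 3).

The main idea is to stop averaging halfway. In a term of degree $k$, only the harmonics beyond a band of width proportional to $k$ are removed. This partial averaging converges, and the harmonics that remain are exactly those produced by multiplying $k$ sideband variables. Removing only far-from-resonant terms is a device of Koch [16], and convergence through large divisors is studied in general in [17]. The norm used below is of the Cauchy–Kovalevskaya type.

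## 2 Sampled-Data Dynamics and Exact Lifted Models

Consider the switching model of [2], with clock period $T$ and $\omega_s=2\pi/T$. Each cycle starts with $\dot x=A_1x+B_1u$. When $Cx+Du$ first meets the ramp $h(t)$, the dynamics changes to $\dot x=A_2x+B_2u$ for the rest of the cycle. Suppose that a $T$-periodic orbit $x^0(t)$ meets the ramp transversally at $d\in(0,T)$. By the implicit function theorem, the switching instant is analytic in the initial state and the input. With the origin placed at the orbit,

$$x_{n+1}=f(x_n,u_n)=\Phi x_n+\Gamma u_n+\cdots,\qquad x_n\in\mathbf R^N, \tag{1}$$

where $f$ is real analytic near $(0,0)$. Only this analyticity is used below. Circuit parameters may be counted among the inputs. The eigenvalues of $\Phi$ are called the *poles*.

**Definition.** An *exact lifted model* of order $M$ is an equation $\dot\zeta=X(\zeta,u)$, with $\zeta=(x,w)\in\mathbf R^N\times\mathbf R^{M-N}$, such that $X$ is real analytic near $(0,0)$, $X(0,0)=0$, and the flow $\varphi^u_t$ satisfies

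$$\varphi_T^u(x,0)=(f(x,u),0) \tag{2}$$

for all small $(x,u)$.

Start the extra states $w$ at zero and hold the input at $u_n$ in the $n$-th cycle. Then $\zeta(nT)=(x_n,0)$ for as long as $(x_n,u_n)$ stays in the neighborhood where (2) holds.

Let $N_-$, $N_c$, $N_1$, $N_s$, and $N_u$ count, with multiplicity, the poles that are negative real, nonreal, equal to 1, in $(0,1)$, and in $(1,\infty)$, respectively.

**Theorem 1.** *An exact lifted model of (1) exists if and only if $\det\Phi\ne0$. In that case there is one of order*

$$M_0=N+N_-+N_c+2N_1+2\min(N_s,N_u)\le 2N+N_1. \tag{3}$$

*In this model, every fixed point of $f(\cdot,u)$ with $(x,u)$ small is an equilibrium. The poles of the model are values of $(\log\lambda)/T$, where $\lambda$ runs through all the poles of (1).*

Necessity is immediate, since $\varphi^0_T$ is a local diffeomorphism. Sufficiency is proved in Section 3.

The condition $\det\Phi\neq0$ is mild. Taking the determinant in [2, Eq. (3)] gives

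$$\det\Phi=e^{d\,\mathrm{tr}A_1+(T-d)\,\mathrm{tr}A_2}\;\frac{C\dot x^0(d^+)-\dot h(d)}{C\dot x^0(d^-)-\dot h(d)}. \tag{4}$$

For the ACMC buck converter of [2], $A_1=A_2$ and $C(B_1-B_2)=0$, so the fraction equals 1. Theorem 1 therefore applies at every transversal $T$-periodic orbit of that converter, stable or not.

## 3 Exact General Lifting

In all proofs, time is scaled so that $T=1$. The imaginary unit is $j$. For a multi-index $\alpha$, write $|\alpha|=\sum\alpha_i$ and $\langle\alpha,s\rangle=\sum\alpha_is_i$.

### 3.1 A Pole Condition for Lifting

List the nonzero poles as $\lambda_1,\dots,\lambda_N$. Assign to each a number $r_i\in\{0,1,2\}$ of extra states. Equal or conjugate poles receive the same number, and $(-1)^{r_i}\lambda_i$ must not be negative real. With the principal logarithm, put

$$c_i=\operatorname{Log}\big((-1)^{r_i}\lambda_i\big),\qquad s_i=c_i+j\pi r_i,\qquad L_i=\{-r_i,-r_i+2,\dots,r_i\}.$$

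The numbers $c_i+j\pi l$, $l\in L_i$, are values of $\log\lambda_i$ spaced by the switching frequency. The highest of them is $s_i$.

**Proposition 1.** *Suppose that*

- **(P1)** *for some real $\kappa$, $\operatorname{Im}s_i+\kappa\operatorname{Re}s_i>0$ for all $i$;*
- **(P2)** *$s_k\ne\langle\alpha,s\rangle+2\pi jq$ for all $k$, all $|\alpha|\ge1$, and all integers $q\ge1$.*

*Then (1) has an exact lifted model of order $N+\sum r_i$. Its poles are $c_i+j\pi l$, $l\in L_i$, and all nearby fixed points are equilibria.*

Theorem 1 follows from this. Suppose $N_u\le N_s$. Take $r_i=1$ for poles off the positive real axis, $r_i=0$ on $(0,1)$, and $r_i=2$ on $[1,\infty)$. Then $\operatorname{Im}s_i\in[0,2\pi]$, and it vanishes only for poles in $(0,1)$. A small negative $\kappa$ gives (P1).

If equality held in (P2), the imaginary parts would force $q=1$ and $\lambda_k\ge1$, and $\alpha$ would involve only poles in $(0,1)$. The left side would then have nonnegative real part and the right side negative real part. Thus (P2) holds. If $N_s<N_u$, exchange the roles of $(0,1)$ and $(1,\infty)$, and take a small positive $\kappa$.

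The rest of this section proves Proposition 1.

### 3.2 From the Map to a Periodic Differential Equation

Let $\Pi$ be the spectral projection onto the generalized eigenspace $E_1$ of the pole 1. Add an artificial input $\sigma\in E_1$, and consider

$$\tilde f(x,u,\sigma)=(f(x,u)+\sigma,\,u,\,\sigma).$$

If 1 is not a pole, then $E_1=\{0\}$. Introduce

$$\xi=\Pi x,\qquad v=(\xi,u),\qquad y=f(x,u)+\sigma-x.$$

Since $\Phi-I$ is invertible on $\ker\Pi$, the pair $(v,y)$ is an analytic coordinate system near the origin. In these coordinates $\tilde f$ is

$$\xi^+=\xi+\Pi y,\qquad u^+=u,\qquad y^+=f(x+y,u)-f(x,u)=\Phi y+O\big(|y|\,|(v,y)|\big).$$

Its fixed points are the points with $y=0$.

Let $J$ act on $y$ by $(-1)^{r_i}$ on the generalized eigenspace of $\lambda_i$, and trivially on $v$. The matrix $A=\operatorname{Log}(J\Phi)$ is real and commutes with $J$. Use complex coordinates $y_i$ from a Jordan basis that respects these eigenspaces and is closed under conjugation. Then $A=\Lambda+A_0$, where $\Lambda=\operatorname{diag}(c_i)$ and $A_0$ is nilpotent. Below, $e^{tA}$ acts on $y$ only.

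The map $g=e^{-A}J\tilde f$ fixes every point with $y=0$, and its linear part is $(\xi,u,y)\mapsto(\xi+\Pi y,u,y)$. Take a smooth $\chi:[0,1]\to[0,1]$ that equals 0 on $[0,\frac14]$ and 1 on $[\frac34,1]$. Put

$$\psi_t=e^{tA}\circ\big(\mathrm{id}+\chi(t)(g-\mathrm{id})\big),\qquad F(\cdot,t)=\partial_t\psi_t\circ\psi_t^{-1}.$$

The maps $\psi_t$ are invertible on a common neighborhood, and $F=(0,Ay)$ for $t$ near 0 and 1. Hence $F$ extends smoothly to all $t$ by

$$F(J\,\cdot,t+1)=JF(\cdot,t). \tag{5}$$

Its flow from time 0 to time 1 is $J\tilde f$.

Write $F=(0,\Lambda y)+P$. The field $P$ vanishes at $y=0$, its $u$-components are zero, and the linear part of its $y$-components is $A_0y$. Set $r_k=c_k=s_k=0$ for the $v$-components. By (5), component $k$ of $P$ is a series of terms

$$p\,v^\gamma y^\alpha e^{j\pi mt},\qquad |\alpha|\ge1,\qquad m\equiv\langle\alpha,r\rangle-r_k \pmod 2. \tag{6}$$

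The field $P$ can be made small. First rescale the Jordan basis to make $A_0$ small. Then replace $(v,y)$ by $(\epsilon v,\epsilon^2y)$. The difference $P-(0,A_0y)$ and its first two time derivatives become $O(\epsilon)$ on the complex polydisc of radius 4. By the Cauchy and Fourier estimates, for any given $\delta>0$ one can arrange

$$\sum|p|\,3^{|\gamma|+|\alpha|}\le\delta \tag{7}$$

in each component.

### 3.3 The Remote Harmonics Can Be Removed

Call a term (6) in component $k$ *inner* if

$$|m|\le\langle\alpha,r\rangle-r_k,$$

and *outer* otherwise. The operator

$$\mathcal L\eta=\partial_t\eta+D_y\eta\,\Lambda y-(0,\Lambda\eta_y)$$

multiplies this term by $\Delta=\langle\alpha,c\rangle-c_k+j\pi m$.

**Lemma 1.** *There is $b>0$ such that $|\Delta|\ge b(|\alpha|+|m|)$ for every outer term.*

*Proof.* An outer term has $m=\pm(\langle\alpha,r\rangle-r_k+2q)$ with an integer $q\ge1$. Conjugation exchanges the two signs and preserves $|\Delta|$, so take the plus sign. Then

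$$\Delta=\langle\alpha,s\rangle-s_k+2\pi jq.$$

This is nonzero, by (P2) for a $y$-component and by (P1) for a $v$-component. By (P1), there are constants $b_0>0$ and $b_1$ with

$$\operatorname{Im}\Delta+\kappa\operatorname{Re}\Delta\ge b_0|\alpha|+2\pi q-b_1.$$

Thus $|\Delta|$ is at least a fixed multiple of $|\alpha|+q$, with finitely many exceptions, at which it is nonzero. Finally, $|m|\le2|\alpha|+2q+2$. □

**Lemma 2.** *There is a real change of variables $\vartheta_t=\mathrm{id}+\eta(\cdot,t)$ that carries solutions of*

$$\dot v=G_v(v,y,t),\qquad \dot y=\Lambda y+G_y(v,y,t) \tag{8}$$

*to solutions of $F$, where $G$ contains only inner terms. It is analytic near the origin, is $C^1$ in $t$, and fixes $u$ and every point with $y=0$. It satisfies $\vartheta_{t+1}J=J\vartheta_t$. The linear part of $G_y$ is $A_0y$, and $G$ converges absolutely for $|v_i|,|y_i|\le\frac12$.*

*Proof.* The conjugacy equation is

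$$\mathcal L\eta+G=P\circ(\mathrm{id}+\eta)-D\eta\,G.$$

For a vector series $H$ of terms (6), let $G$ be its inner part, and let $\eta$ be $\mathcal L^{-1}$ of its outer part. The equation becomes

$$H=\mathcal T(H):=P\circ(\mathrm{id}+\eta)-D\eta\,G. \tag{9}$$

For integers $a,e\ge0$, put $W(a,e)=a!\,e!/(a+e)!$. This weight is nonincreasing in $e$ and satisfies $2^{-a-e}\le W(a,e)\le1$. Moreover,

$$W(a+a',e+e')\le W(a,e)W(a',e'),\qquad aW(a-1,e+1)=(e+1)W(a,e). \tag{10}$$

For scalar series, with $\alpha=0$ now allowed, define

$$\Big\|\sum p\,v^\gamma y^\alpha e^{j\pi mt}\Big\|=\sum|p|\,W\big(|\gamma|,\max(|\alpha|-1,0)\big).$$

By (10), this is a Banach algebra norm, and each $v_i$ and $y_i$ has norm 1. For vectors, take the maximum over the components.

Consider a term of $\eta$ of degrees $(a,e+1)$ in $(v,y)$ and a term of $G$ of degrees $(a',e'+1)$. In $D\eta\,G$, the $v$-derivatives contribute the factor

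$$aW(a-1+a',e+e'+1)\le(e+1)W(a,e)W(a',e').$$

The $y$-derivatives contribute $(e+1)W(a+a',e+e')$, which has the same bound. By Lemma 1, the factor $e+1=|\alpha|$ is absorbed by $\mathcal L^{-1}$. Hence, if $\eta$ comes from $H$ and $G'$ from $H'$,

$$\|\eta\|\le\|H\|/b,\qquad \|D\eta\,G'\|\le(2/b)\,\|H\|\,\|H'\|. \tag{11}$$

Take $\delta=b/20$ in (7), and consider the ball $\|H\|\le2\delta$. There every component of $\mathrm{id}+\eta$ has norm at most 2. By (7) and $n2^{n-1}\le3^n$, the map $\eta\mapsto P\circ(\mathrm{id}+\eta)$ is bounded by $\delta$ and has Lipschitz constant at most $\delta$. Therefore

$$\|\mathcal T(H)\|\le\delta+8\delta^2/b\le2\delta,\qquad \operatorname{Lip}\mathcal T\le9\delta/b<1.$$

The map $\mathcal T$ preserves the form (6), reality, and the vanishing of the $u$-components. It also preserves the property that the linear part of the $y$-components is $A_0y$. Indeed, $A_0y$ is inner, so $\eta_y$ then has no linear terms, and neither has $D\eta_y\,G$. These properties define a nonempty closed subset of the ball, and the contraction has a fixed point in it.

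The bound $W(a,e)\ge2^{-a-e}$ gives convergence on the polydisc of radius $\frac12$. The factor $|m|$ in Lemma 1 gives $C^1$ dependence of $\eta$ on $t$. Since $\eta_y$ has no linear terms and $\eta$ vanishes at $y=0$, the matrix $D\vartheta_t(0)$ is unipotent. Thus $\vartheta_t$ is invertible near the origin. The symmetry follows from the parity in (6). □

### 3.4 The Remaining Harmonics Close on Finitely Many States

Introduce the sideband variables

$$z_{i,l}=y_ie^{j\pi lt},\qquad l\in L_i,$$

and write $Z_t(v,y)=(v,z)$. If $\bar i$ indexes the coordinate conjugate to $y_i$, then $\overline{z_{i,l}}=z_{\bar i,-l}$. So $z$ lies in a real vector space of dimension $N+\sum r_i$. Also, $Z_{t+1}J=Z_t$.

A product of $\alpha_i$ variables $z_{i,l}$, for each $i$, equals $y^\alpha e^{j\pi mt}$. By varying the indices $l$, one obtains every $m$ with

$$|m|\le\langle\alpha,r\rangle,\qquad m\equiv\langle\alpha,r\rangle\pmod 2. \tag{12}$$

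Along (8),

$$\dot v=G_v,\qquad \dot z_{k,l}=(c_k+j\pi l)z_{k,l}+e^{j\pi lt}G_k.$$

Since $G$ is inner and $|l|\le r_k$, every term of $G_v$ and $e^{j\pi lt}G_k$ satisfies (12). Replace each such term by one monomial in $(v,z)$ that equals it. The resulting series converges and *does not contain $t$*. Averaging this field with its conjugate makes it real, and does not change it on the image of any $Z_t$. Call the result $\tilde X$.

The map $Z_t$ carries solutions of (8) to solutions of $\tilde X$. The time-one map of (8) is $J\vartheta_0^{-1}\tilde f\vartheta_0$. Hence, with $\iota=Z_0\circ\vartheta_0^{-1}$,

$$\exp(\tilde X)\circ\iota=\iota\circ\tilde f. \tag{13}$$

The field $\tilde X$ keeps $u$ constant and vanishes at $z=0$, so fixed points become equilibria. Its linear part in $(\xi,z)$ is block triangular. The eigenvalues are the numbers $c_i+j\pi l$, together with $N_1$ zeros.

**Removal of the artificial input.** This step is needed only if $N_1>0$. Let $I(v,y,t)$ be the $E_1$-valued first integral of (8) with $I(\cdot,0)=\sigma\circ\vartheta_0$. Since $\sigma\circ\tilde f=\sigma$, one has $I(J\,\cdot,t+1)=I(\cdot,t)$. Split each Taylor coefficient of $I$ into the harmonics that satisfy (12) and the rest. Write this as $I=I'+I''$.

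Differentiation along (8) preserves series that satisfy (12), because $G$ is inner. So the derivative of $I''$ along (8) satisfies (12). Give weight 1 to $v$ and weight 2 to $y$. Differentiation along (8) is then $\partial_t+Ay\cdot\partial_y$ plus terms that raise the weight.

Suppose $I''\ne0$, and let $I_0$ be its part of lowest weight. Then $(\partial_t+Ay\cdot\partial_y)I_0$ satisfies (12). This operator preserves both $m$ and $\langle\alpha,r\rangle$, so the result must be zero. But on the harmonics of $I_0$, its eigenvalues are $\langle\alpha,c\rangle+j\pi m$ with $|m|>\langle\alpha,r\rangle$. These are nonzero, trivially if $\alpha=0$ and otherwise by (P1), as in Lemma 1. This contradiction gives $I''=0$.

Each Taylor coefficient of $I$ thus has at most $2|\alpha|+1$ harmonics. By the Cauchy estimates, the same replacement of terms gives a real analytic $\hat I(v,z)$ with $I=\hat I\circ Z_t$. Differentiating $\hat I\circ\iota=\sigma$ with respect to $\sigma$ shows that $D_{(\xi,z)}\hat I(0)$ has rank $N_1$.

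Solve $\hat I=0$ for $N_1$ real coordinates of $(\xi,z)$, and substitute them into the equations for the other coordinates. This gives a system of order $M=N+\sum r_i$. Trajectories that start at $\iota(x,u,0)$ stay in $\hat I=0$, so they solve this system.

The derivative $\tilde X\hat I$ vanishes on the image of every $Z_t$. It has no linear part, because the functions $v_i$ and $y_ie^{j\pi lt}$ are linearly independent. Hence the linear part of $\tilde X$ at $u=0$ maps into $\ker D_{(\xi,z)}\hat I(0)$. Restricting to this kernel removes exactly $N_1$ zero eigenvalues.

**Final coordinates.** Let $\iota_u(x)\in\mathbf R^M$ denote the remaining coordinates of $\iota(x,u,0)$. This is an analytic immersion in $x$. Choose a matrix $Q$ whose columns span a complement to the range of $D\iota_0(0)$. In the coordinates $(x,w)$ defined by

$$\Theta_u(x,w)=\iota_u(x)+Qw,$$

the identity (13) becomes (2). This proves Proposition 1 and Theorem 1. □

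## 4 Minimal Order on the Stability Boundary

### 4.1 The Linear Lift Has the Right Order at PDB

Let $A_X=D_\zeta X(0,0)$ for an exact lifted model. By (2), the matrix $e^{A_X}$ restricts to $\Phi$ on the subspace $w=0$. A negative eigenvalue of $e^{A_X}$ has even algebraic multiplicity, since its logarithms occur in conjugate pairs. Thus, if the negative poles are simple,

$$M\ge N+N_-. \tag{14}$$

This is the order of the linear lift [2, 3]. With $N$ distinct negative poles, it shows that the bound $2N$ in Theorem 1 cannot be lowered.

Call a pole *stable* if it lies inside the unit circle. The following generic condition is used.

**(G)** Either all stable poles are real, or no modulus of a stable pole is a product of two or more such moduli, with repetitions allowed.

Say that *mode locking* occurs if every neighborhood of $(x,u)=(0,0)$ contains a periodic orbit of some $f(\cdot,u)$, of least period $q\ge2$, whose points are isolated fixed points of the $q$-th iterate.

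**Theorem 2.** *Let the poles be simple and nonzero, and let (G) hold.*

*(a) Suppose that all poles are stable, except possibly one at $-1$. The least order of an exact lifted model is $N+N_-$.*

*(b) Suppose that all poles are stable except a pair $e^{\pm j\theta}$, with $\theta/2\pi$ irrational. Order $N+N_-+2$ suffices. It is necessary whenever mode locking occurs, and for each such $\Phi$ this happens for some $f$.*

*(c) Suppose that all poles are stable except one at $1$. Order $N+N_-+2$ suffices, and for each such $\Phi$ it is necessary for some $f$.*

*Proof of sufficiency.* If the stable poles are real, apply (3). Otherwise, take $r_i=1$ for the negative poles and for $e^{\pm j\theta}$, take $r_i=2$ for the pole 1, and take $r_i=0$ for the rest. Stable poles then have $\operatorname{Re}s_i<0$ and $\operatorname{Im}s_i\in(-\pi,\pi]$. The other poles have $\operatorname{Re}s_i=0$ and $\operatorname{Im}s_i\in(0,2\pi]$. A large negative $\kappa$ gives (P1).

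Suppose that equality holds in (P2). If $|\lambda_k|=1$, the real parts show that $\alpha$ involves no stable pole. The right side then has imaginary part above $2\pi$, which is impossible. If $\lambda_k$ is stable, (G) shows that $\alpha$ involves exactly one stable pole, once. The right side then has imaginary part above $\pi$, which is again impossible. Proposition 1 applies, and (14) completes (a). □

### 4.2 Neimark and Saddle-Node Bifurcations Can Require Two More States

Condition (2) returns $w$ to zero only at the clock instants. The next lemma shows that, in a model with too few states, certain trajectories must have $w=0$ throughout the cycle. The use of linear algebra on jets is in the spirit of [10].

**Lemma 3.** *Let all poles lie in the closed unit disc. Suppose that the imaginary eigenvalues of $A_X$ belong to $\{0,\pm j\omega\}$, with $\omega/2\pi$ irrational. Then $(0,0)$ has a neighborhood $U$ with the following property. If $(x,u)$ has an infinite backward orbit in $U$ with constant input $u$, then $\varphi_t^u(x,0)$ has $w=0$ for $|t|\le1$.*

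*Proof.* Let $\mathcal O$ and $\mathcal R$ be the rings of complex-valued analytic germs in $(\zeta,u)$ and $(x,u)$. Write $\mathfrak m$ for either maximal ideal. The field $X$ acts on $\mathcal O$ as a derivation. Let $f^*$ denote composition with $(f(x,u),u)$.

Let $\mathcal J\subset\mathcal O$ be the ideal generated by all $X^nw_i$, $n\ge0$. It has a finite vector of generators $g$, and $Xg=Bg$ for an analytic matrix $B$. Hence $g$ satisfies a linear homogeneous equation along each trajectory. In particular, $\mathcal J$ is invariant under the flow. Its restriction $\mathcal I\subset\mathcal R$ to $w=0$ is therefore invariant under $f^*$.

Fix $k$. The eigenvalues of $f^*$ on $\mathcal R/\mathfrak m^k$ are products of poles. Let $S_k$ be the sum of the generalized eigenspaces with eigenvalues of modulus below 1. It is an ideal, because $f^*$ is multiplicative and no eigenvalue has modulus above 1. Restriction to $w=0$ gives a surjective ring homomorphism

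$$\varrho:\mathcal O/\mathfrak m^k\to(\mathcal R/\mathfrak m^k)/S_k,\qquad \varrho\,e^X=f^*\varrho.$$

All eigenvalues of $f^*$ on the target have modulus 1. So $\varrho$ vanishes on the $X$-invariant ideal $\mathcal H$ generated by the generalized eigenvectors of $X$ whose eigenvalues are not imaginary.

The algebra $\mathcal O/\mathfrak m^k$ is generated by generalized eigenvectors whose eigenvalues are those of $A_X$, or zero for the inputs. Modulo $\mathcal H$, all eigenvalues of $X$ therefore lie in $j\omega\mathbf Z$. It follows that

$$\varrho(e^{tX}w_i)=\sum_l p_l(t)e^{jl\omega t},$$

a finite sum with polynomial coefficients. By (2), this vanishes at $t=0,1,2,\dots$. The numbers $e^{jl\omega}$ are distinct, so every $p_l$ vanishes. Differentiating at $t=0$ shows that the image of $\mathcal I$ lies in $S_k$.

By the Artin–Rees lemma, $\mathcal I\cap\mathfrak m^k\subset\mathfrak m\mathcal I$ for large $k$. Thus $\mathcal I/\mathfrak m\mathcal I$ is a quotient of an invariant subspace of $S_k$, and $f^*$ has spectral radius below 1 on it. By Nakayama's lemma, a basis of this quotient lifts to a vector $g'$ of generators of $\mathcal I$. Then $f^*g'=B'g'$, where $B'(0)$ has spectral radius below 1.

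In a suitable norm, $|f^*g'|\le\beta|g'|$ on a small neighborhood $U$, with $\beta<1$. So $g'$ vanishes at every point with an infinite backward orbit in $U$. At such a point $g=0$. The linear equation for $g$ keeps it zero along the trajectory, and hence $w=0$. □

*Proof of necessity in Theorem 2.* Suppose $M\le N+N_-+1$. The spectrum of $e^{A_X}$ consists of the poles, a second copy of each negative pole, and at most one further eigenvalue. This last eigenvalue must be real, and it must be positive by the parity argument for (14).

(b) The imaginary eigenvalues of $A_X$ are $\pm j\omega$, with $\omega\equiv\theta\pmod{2\pi}$, and possibly 0. Apply Lemma 3 to a periodic orbit in $U$ of least period $q\ge2$. The trajectory of $X$ through a point of this orbit is not constant and lies in $w=0$. Since $\varphi_t^u$ commutes with $\varphi_q^u$, it is a curve of $q$-periodic points of $f(\cdot,u)$. Thus mode locking cannot occur.

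For an example with mode locking, split $\mathbf R^N=\mathbf C\times\mathbf R^{N-2}$. Let $\Phi'$ be the stable part of $\Phi$, and take

$$f(\xi,x',u)=\big(e^{j(\theta+u)}\xi+\xi^2,\ \Phi'x'\big).$$

Each iterate has finitely many fixed points. There are arbitrarily small $u_0$ for which $e^{j(\theta+u_0)}$ is a primitive root of unity, of order $q\ge2$. At $u_0$, the origin is a multiple fixed point of the $q$-th iterate. For nearby $u\neq u_0$ it is simple, so Rouché's theorem gives another $q$-periodic point tending to the origin. It is not fixed, because the other fixed point $\xi=1-e^{j(\theta+u)}$ stays away from the origin.

(c) Take $f(\xi,x',u)=(\xi+\xi^2+u,\ \Phi'x')$ with real $\xi$, and set $u=0$. The eigenvalue 1 of $e^{A_X}$ has multiplicity at most two. So the imaginary eigenvalues of $A_X$ are either all zero, or a simple pair $\pm2\pi jl$ with $l\ge1$ an integer.

In the second case, form $\varrho$ and $\mathcal H$ as above with $k=3$; their construction did not use the hypothesis on $\omega$. On $\mathfrak m/\mathfrak m^3$ modulo $\mathcal H$, the eigenvalues of $X$ are among $0,\pm2\pi jl,\pm4\pi jl$, each at most once. Hence $e^X$ is the identity there. Then $f^*$ is the identity on the target of $\varrho$, which is $\mathbf C[\xi]/(\xi^3)$. This contradicts $f^*\xi=\xi+\xi^2$.

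In the first case, Lemma 3 applies to the points $(\xi,0)$ with small $\xi\ge0$, whose backward orbits tend to the origin. For $|t|\le1$, the flow carries these orbits to bounded backward orbits of $f$. Such orbits have $x'=0$, since $\Phi'$ is stable. Thus $X$ is tangent to the positive $\xi$-axis, and by analyticity to the whole axis near 0. But $\xi+\xi^2$ is not the time-one map of any vector field analytic near 0 [8, 9]. This contradiction finishes the proof. □

### 4.3 The Model Has No Spurious Small Oscillations at PDB

Extra states could introduce motions that the converter does not have. At PDB this does not happen.

**Proposition 2.** *In Theorem 2(a), suppose that $-1$ is a pole. The model constructed above has poles $\pm j\omega_s/2$, and its other poles are in the open left half plane. For a small constant input, every solution that stays sufficiently near the origin for all $t\le0$ meets $w=0$. After a time shift, it therefore interpolates a trajectory of (1).*

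*Proof.* The pole locations are given by Proposition 1. For the negative poles, write $z_i=z_{i,1}$. Let $g$ collect the functions $\operatorname{Im}(z_i\bar z_k)$, $i<k$. Their common zero set is the union of the images of the maps $Z_t$, which is invariant. Thus $\tilde Xg$ vanishes on it.

Two monomials with the same value under $Z_t$ are connected by exchanges $z_i\bar z_k\leftrightarrow\bar z_iz_k$. So $\tilde Xg$ lies in the formal ideal generated by $g$. By Krull's intersection theorem, it lies in the analytic ideal: $\tilde Xg=Bg$.

Comparing quadratic terms gives $B(0)=\operatorname{diag}(c_i+c_k)$. These entries are negative, since only one $c_i$ is zero. Hence $|g|$ decreases exponentially near the origin, and a solution that stays there for all $t\le0$ has $g=0$. It lies in the image of some $Z_\tau$, $0\le\tau<1$, and a time $\tau$ earlier it lay in the image of $Z_0$. That image is $w=0$. If $N_-=1$, then $g$ is empty and this last step applies directly. □

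## 5 Extension to Large Signals

Far from the orbit, the duty cycle may saturate and $f$ need not be smooth. An exact model can still exist if it is only required to be Lipschitz there. The proof joins the local model to a mapping torus, with an interpolation similar to those in [11, 12].

**Theorem 3.** *Fix $u=0$, and suppose that 1 is not a pole. Let $K$ be a compact neighborhood of the origin with $f(K)\subset K$, where $f$ is analytic near the origin. If $f$ is bi-Lipschitz on $K$, there is a globally Lipschitz field $X$ of order at most $4N+2$, analytic near its equilibrium $0$, such that (2) holds for all $x\in K$. If $f$ is not bi-Lipschitz on $K$, no Lipschitz field of any order satisfies (2) on $K$.*

*Proof.* The last statement follows from Gronwall's inequality in both time directions.

Let $f$ be bi-Lipschitz, so that $\det\Phi\ne0$. Apply Proposition 1 with $r_i=2$ for positive poles and $r_i=1$ for the others. Since $\operatorname{Im}s_i\in(0,2\pi]$, (P1) holds with $\kappa=0$, and (P2) holds as well. This gives a local model $X_0$ of order at most $3N$. Let $Y(x,t)$ be its trajectory from $(x,0)$.

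Let $\Sigma$ be $K\times[0,1]$ with $(x,1)$ identified with $(f(x),0)$. Near the seam, use coordinates $(x,\tau)$ with $|\tau|<\frac14$. For $\tau<0$ they denote the point $(f^{-1}(x),1+\tau)$. The changes of coordinates are bi-Lipschitz.

Up to the fixed coordinate changes of Section 3, $Y=Z_t\vartheta_t^{-1}\psi_t$. If $y_i\ne0$, the ratio $z_{i,r_i}/z_{i,r_i-2}=e^{2\pi jt}$ determines $t$ modulo 1, and then $z$ determines $y$. Hence $Y$ is an injective immersion on the part of $\Sigma$ where $x$ is small and nonzero.

Choose a smooth $a_0\ge0$ that vanishes exactly on a small closed ball $\mathcal B$ about the origin. Choose a smooth $b_0$, with small support, that equals 1 near $\mathcal B\cup f(\mathcal B)\cup f^{-1}(\mathcal B)$. Define on $\Sigma$

$$a(x,t)=(1-\chi(t))\,a_0(x)+\chi(t)\,a_0(f(x)).$$

Define $b$ from $b_0$, and $\bar x$ from the identity map, in the same way. Then $b=1$ near the set $a=0$. Put

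$$\Psi(x,t)=\Big(bY+(1-b)(\bar x,0),\ \ a\,(e^{2\pi jt}-1),\ \ a\sin^2(\pi t)\,x\Big).$$

The target has real dimension at most $4N+2$. Both $\Psi$ and $\partial_t\Psi$ are Lipschitz on $\Sigma$. The value of $\Psi$ is $(x,0)$ at $t=0$ and $(f(x),0)$ at $t=1$.

The map $\Psi$ vanishes exactly where $x=0$. Elsewhere it is injective and locally bi-Lipschitz, for the following reasons.

- Where the second block is nonzero, its argument gives $t$ and its modulus gives $a$. The third block then gives $x$, by smooth formulas.
- All other points have $t=0$ or $a=0$. Their first block is $(x,0)$ or $Y(x,t)$, and it separates them by the injectivity of $Y$.
- Near a point with $a=0$, the first block is the immersion $Y$.
- Near a point with $t=0$ and $a>0$, the first two blocks are smooth in the seam coordinates, and their derivative is injective.

Define $X$ on $\Psi(\Sigma)$ by $X\circ\Psi=\partial_t\Psi$. On a small closed ball about the origin, define it as $X_0$ in the first block and minus the identity in the others. By compactness, the preimage of a small ball lies where $\Psi=(Y,0,0)$, so the definitions agree.

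This field is locally Lipschitz on a compact set, and hence Lipschitz. Extend each component to the whole space by McShane's theorem [18], which preserves its Lipschitz constant. By uniqueness of solutions, $t\mapsto\Psi(x,t)$ is the trajectory from $(x,0)$, which gives (2). □

## 6 Illustrative Examples

**Example 1.** (*The ACMC buck converter needs exactly six states.*) Example 1 of [2] has $T=20\ \mu$s. Its reported poles are $-1.123$, $-0.045$, $0.882$, and $0.9537$. By (3), an exact nonlinear model of order six exists, and by (14) none of order five exists. Its poles, in rad/s, are approximately

$$5810\pm j\omega_s/2,\qquad -154950\pm j\omega_s/2,\qquad -6276,\qquad -2372.$$

These are the poles of the linear lift [2, Eq. (18)].

Now place the compensator pole $\omega_p$ at an edge of the unstable window, where the sampled-data poles are $-1$ and three distinct stable real poles, one of them negative. Count the deviation of $\omega_p$ as an input. Then one analytic sixth-order model is exact on both sides of the edge. Every small $2T$-periodic orbit lies on a closed orbit of this model, and Proposition 2 excludes any other small oscillation. □

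**Example 2.** (*Scalar PDB is a rigid rotation with a nonlinear radius.*) Let $N=1$ and $\Phi=-1$. With $r_1=1$, the term of degree $k$ in (8) has only harmonics $|m|\le k-1$. In the variable $z=ye^{j\pi t/T}$, the exact model is

$$\dot z=z\Big(\frac{j\omega_s}{2}+R(z,\bar z,u)\Big),$$

where $R$ is real-valued and analytic. The angular speed is exactly half the switching frequency at every small amplitude. □

**Example 3.** (*Extra states may be needed without a negative pole.*) On $\mathbf C\times\mathbf R$, consider the stable map

$$f(\xi,x_3)=\big(\rho e^{2\pi j/3}\xi,\ \rho^3x_3+\operatorname{Re}\xi^3\big),\qquad 0<\rho<1,$$

which violates (G). A model of order three would have poles $\mu$, $\bar\mu$, and $3\ln\rho$, with $\operatorname{Re}\mu=\ln\rho$ and $\operatorname{Im}\mu\neq0$. These have no resonance, so Poincaré's theorem would linearize the flow and hence $f$. But the term $\operatorname{Re}\xi^3$ is resonant for $f$ and cannot be removed. This is a weak resonance in the sense of [10]. Theorem 1 nevertheless gives an exact model of order five. □

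## 7 Conclusion

The lifting of sampled-data poles extends to the full nonlinear dynamics. Near a periodic orbit with an analytic sampled-data map and no zero pole, finitely many sideband states give an exact analytic time-invariant model. It is obtained from the convergent iteration (9). For simple poles satisfying (G), the order of the linear lift is necessary and sufficient for a stable orbit and at PDB. Two more states are the sharp worst-case requirement at SNB and at an irrational Neimark bifurcation.

The analytic model is local, and it assumes inputs held over each cycle. The maps that attain the bounds in Theorem 2(b) and (c) are mathematical examples and not specific circuits, although the mode-locking criterion applies to any converter meeting the hypotheses of (b). The large-signal model is for a fixed input, and its order is not claimed to be minimal. The least order with several independent instabilities at once remains open.
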